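\documentclass[11pt]{article}
\usepackage{natbib,fullpage,amsmath,amssymb,amsthm,bm,hyperref}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbf R}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\pr}{\mathcal R}
\newcommand{\one}{\bm 1}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{On the optimality of minimax strategies in the stochastic regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mourtada and Ga\"iffas showed that Hedge adapts to stochastic losses when it is tuned for all horizons at once, but not when it is tuned for a single horizon. We show that the same holds for the exact solutions of the expert game, with any number $M$ of experts. The anytime minimax strategy puts all its weight on the leader once the lead exceeds a universal multiple of its regret guarantee. Its regret on stochastic losses with gap $\Delta$ is therefore $O((\log M)/\Delta)$. As $M\to\infty$ and $\Delta\to0$, its expected regret is at most $(1+o(1))(\log M)/(2\Delta)$, a constant that no algorithm can improve. By contrast, the fixed-horizon minimax strategy asymptotically pays the full value of the game on every instance with a gap. No other exactly minimax algorithm for a fixed horizon has bounded stochastic regret either. If the value of the game may be exceeded by a factor $1+\eps$, the best stochastic guarantee valid for all gaps is of order $\log(M/\eps)/\Delta$.
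\end{abstract}

\section{Introduction}

In \emph{prediction with expert advice} \citep{cbl}, a learner repeatedly spreads a unit of weight over $M$ experts and pays the weighted average of their losses. Its \emph{regret} is the excess of its total loss over that of the best expert. Against arbitrary losses, the best possible regret after $T$ rounds is of order $\sqrt{T\log M}$. If the losses are stochastic and one expert beats the others by a gap $\Delta$ in expectation, it drops to order $(\log M)/\Delta$.

Several algorithms were designed to attain both rates \citep{rooij,gaillard,luo15}. \citet{mg} found that no special design is needed, since Hedge with the anytime learning rate $\eta_t\propto\sqrt{(\log M)/t}$ already does so. They also found that Hedge tuned for a known horizon does not: its regret is of order $\sqrt{T\log M}$ even on the easiest instance.

Hedge solves the adversarial problem only approximately. Its adaptivity could thus be a by-product of the room left by a suboptimal constant, and its failure at a fixed horizon could be an accident of tuning. This suggests the following question. \emph{Does the contrast between the two tunings belong to Hedge, or to the game?} In other words, what happens on stochastic losses to a learner who plays the adversarial game perfectly?

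\paragraph{Our contribution.}
We show that the contrast belongs to the game. The exact solution of the anytime game follows the leader whenever the lead exceeds $C\sqrt{t\log M}$, and so it has the optimal stochastic rate for every $M$. With many experts and a small gap, it also has the optimal leading constant. One strategy is thus exactly minimax against an adversary and asymptotically minimax on stochastic losses, although its definition refers only to the adversary. The proofs need neither a formula for this strategy nor the exact value of the game.

With a fixed horizon, the two goals conflict. Every exactly minimax algorithm has stochastic regret growing at least like $(\log T)/\Delta$. We determine, up to universal constants, the trade-off between the worst-case and stochastic guarantees.

\paragraph{Related work.}
The guarantees of \citet{mg} for anytime Hedge are $\sqrt{t\log M}$ in the worst case and $(4\log M+25)/\Delta$ in the stochastic case. Asymptotically, these exceed the optimal values by factors $\sqrt2$ and $8$, and we remove both factors at once. \citet{rooij} and \citet{smart} compete with Follow-the-Leader on every sequence, losing a constant factor in the worst case. The latter prove that a factor $1.43$ is unavoidable for this stronger, pathwise goal. \citet{kotlowski} studies the minimaxity of Follow-the-Leader within the stochastic setting.

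The closest precedents concern two experts, where exact solutions are explicit. The fixed-horizon algorithm of \citet{cover} has the same regret on all binary outcome sequences. The optimal anytime algorithm of \citet{hlpr}, which settled a question of \citet{luo14}, gives no weight to an expert that trails by more than about $1.307\sqrt t$. Theorem~\ref{thm:ftl} and Proposition~\ref{prop:equalizer} give counterparts of these two facts for all $M$. For large $M$, \citet{cai} proved that the anytime and fixed-horizon games have the same leading constant. We use their theorem in our asymptotic statements.

Our fixed-horizon trade-off draws on work about protecting one benchmark while competing with others \citep{evendar,kp,koolen13,sani}. In particular, \citet{sani} combine two algorithms at a constant additive cost relative to one of them, but their bound relative to the other grows with $T$.

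\paragraph{Outline.}
Section~\ref{sec:setting} defines the two games and their minimax strategies. Section~\ref{sec:easy} states our results on easy instances, and Section~\ref{sec:limits} describes what the anytime strategy fails to exploit. Section~\ref{sec:conclusion} concludes, and Section~\ref{sec:proofs} contains the proofs.

\section{The expert problem and its minimax strategies}
\label{sec:setting}

Let $M\geq2$. At round $t$, an algorithm maps the past losses to a probability vector $v_t\in\R^M$, and then $\ell_t\in[0,1]^M$ is revealed. We write
\[
L_{i,t}=\sum_{s\leq t}\ell_{i,s},\qquad R_{i,t}=\sum_{s\leq t}v_s^\top\ell_s-L_{i,t},\qquad R_t=\max_iR_{i,t}.
\]
The vector $\bm R_t=(R_{i,t})_i$ starts at $0$ and has increments $r(v_t,\ell_t)$, where $r(v,\ell)=(v^\top\ell)\one-\ell$. The point mass on expert $i$ is denoted $e_i$. The letters $c,C,c_0,C_0,C_1$ denote positive universal constants; $c$ and $C$ may change from line to line.

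\medskip\noindent\textbf{Fixed-horizon Minimax.}
The value of $m$ rounds played from the position $x\in\R^M$ is
\[
V_m(x)=\inf_{\text{algorithms}}\ \sup_{\text{losses}}\ \max_i\,(x_i+R_{i,m}).
\]
It satisfies $V_m(x)=\min_v\max_\ell V_{m-1}(x+r(v,\ell))$. The minimax regret is $V_T^*=V_T(0)$. Given $T$, \emph{Fixed-horizon Minimax} plays at round $t$ a minimizer of $v\mapsto\max_\ell V_{T-t}(\bm R_{t-1}+r(v,\ell))$, which guarantees $R_T\leq V_T^*$.

\medskip\noindent\textbf{Anytime Minimax.}
Call a concave nondecreasing function $f:\R_+\to\R_+$ \emph{achievable} if some algorithm has $R_t\leq f(t)$ for all $t$ and all losses. The value of the position $x$ at time $t$ is
\[
U_t(x)=\inf_{\text{algorithms}}\ \sup_{\text{losses}}\ \sup_{s\geq0}\Big\{\max_i\,(x_i+R_{i,s})-f(t+s)\Big\},
\]
so that $\max_ix_i-f(t)\leq U_t(x)\leq\max_ix_i$. The \emph{$f$-minimax strategy} plays at round $t$ a minimizer of $v\mapsto\max_\ell U_t(\bm R_{t-1}+r(v,\ell))$. Separating the first move of an algorithm from the rest gives
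\begin{equation}\label{eq:bellman}
\min_v\max_\ell U_t(x+r(v,\ell))\leq U_{t-1}(x).
\end{equation}
This strategy therefore maintains $U_t(\bm R_t)\leq0$, and hence $R_t\leq f(t)$.

Let $\gamma_M$ be the least $\gamma$ such that $\gamma\sqrt t$ is achievable. It exists because algorithms form a compact product of simplices, on which the constraints are closed. \emph{Anytime Minimax} is the $f$-minimax strategy for $f(t)=\gamma_M\sqrt t$.

\medskip
The functions $U_t$ and $V_m$ are convex, as one sees by averaging the predictions of two algorithms. They are symmetric and nondecreasing in each coordinate, and adding $a\one$ to the argument adds $a$ to the value. In particular they are continuous, so the minimizers above exist. Our results hold for every measurable choice of minimizers.

We recall three known bounds. Hedge with constant rate $\eta$ and initial weights proportional to $e^{\eta x_i}$ satisfies \citep[see][Theorem~2.2 and its proof]{cbl}
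\begin{equation}\label{eq:hedge}
\max_i\,(x_i+R_{i,m})\leq\frac1\eta\log\sum_ie^{\eta x_i}+\frac{\eta m}8 .
\end{equation}
In particular $V_T^*\leq\sqrt{(T\log M)/2}$. Hedge with a decreasing rate gives $\gamma_M\leq\sqrt{\log M}$ \citep{chernov}. Finally, Theorem~1.1 of \citet{cai} gives
\begin{equation}\label{eq:cai}
\gamma_M\leq(1+o(1))\sqrt{(\log M)/2}\qquad\text{as }M\to\infty .
\end{equation}

\section{Regret of minimax strategies on easy instances}
\label{sec:easy}

Let the losses be random, with natural filtration $(\F_t)$. We say that they \emph{have gap} $\Delta\in(0,1]$ if there is an expert $i^*$ such that
\[
\E[\ell_{j,t}-\ell_{i^*,t}\mid\F_{t-1}]\geq\Delta\qquad\text{for all }j\neq i^*\text{ and }t\geq1 .
\]
No independence is assumed, either across rounds or across experts. Under this condition, the \emph{pseudo-regret} $\pr_T=\E[R_{i^*,T}]$ of any algorithm is nonnegative and nondecreasing in $T$.

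\subsection{Anytime Minimax follows a clear leader}

Our first result is deterministic and applies to every achievable guarantee.

\begin{theorem}\label{thm:ftl}
There is a universal constant $C_1$ with the following property. Let $M\geq2$ and let $f$ be achievable. If, for some $t\geq1$ and some expert $i$,
\[
L_{j,t-1}-L_{i,t-1}\geq C_1f(t)\qquad\text{for all }j\neq i,
\]
then the $f$-minimax strategy plays $v_t=e_i$.
\end{theorem}

The trailing experts receive a weight of exactly zero, even though the guarantee may be unimprovable and the adversary has unlimited time to bring them back.

\paragraph{Idea of the proof.}
Call a position $x$ \emph{safe} at time $t$ if $U_t(x)\leq0$. Although $U$ is not explicit, some safe positions can be found by running the strategy on fair coins for $N$ rounds and using convexity and symmetry. This yields a position, safe at time $N$, in which the regret against one expert is of order $\sqrt{N\log M}$. For suitable $N$, this regret is at least $2f(t)$.

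Suppose now that the regret against the leader at time $t$ has its largest permitted value $f(t)$, and that the other experts are far behind. A crude algorithm can keep the guarantee until time $N$ and arrive below the safe position. Its suboptimal constants affect only the required size of the lead. It follows that $U_t$ depends only on the leader's coordinate near such positions, which forces the minimax move.

\begin{corollary}\label{cor:gap}
For every $M\geq2$, Anytime Minimax satisfies the following.
\begin{enumerate}
\item[(a)] Let $\tau_0\geq1$ be an integer. If $L_{j,t}-L_{i^*,t}\geq\Delta t$ for all $j\neq i^*$ and $t\geq\tau_0$, then
\[
\sup_TR_T\leq\gamma_M\sqrt{\tau_0}+C\,\frac{\log M}\Delta .
\]
\item[(b)] If the losses have gap $\Delta$ and $p\in(0,1)$, then with probability at least $1-p$,
\[
\sup_TR_T\leq C\,\frac{\log M+\sqrt{\log M\,\log(1/p)}}\Delta .
\]
In particular, $\E[\sup_TR_T]\leq C(\log M)/\Delta$.
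\end{enumerate}
\end{corollary}

These are the bounds obtained for Hedge by \citet[Theorem~2 and Corollary~1]{mg}, up to constants and without their $\log(1/\Delta)/\Delta$ term. Here they come with the exact worst-case guarantee $\gamma_M\sqrt t$.

\subsection{Optimal leading constant in the stochastic regime}

In the next two statements, $o(1)$ depends only on $(M,\Delta)$. It tends to zero as $M\to\infty$ and $\Delta\to0$, at arbitrary relative speeds.

\begin{theorem}\label{thm:sharp}
For all losses with gap $\Delta$, Anytime Minimax satisfies
\[
\E\Big[\sup_TR_T\Big]\leq(1+o(1))\,\frac{\log M}{2\Delta}.
\]
\end{theorem}

The constant $1/2$ cannot be improved, even by an algorithm that knows $\Delta$ and $T$ and offers no adversarial guarantee. This follows from a standard strong converse argument, applied to the instances of \citet[Proposition~2]{mg}.

\begin{proposition}\label{prop:lower}
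For every algorithm and every $T\geq(\log M)/(2\Delta^2)$, there are i.i.d.\ losses with gap $\Delta$ on which $\pr_T\geq(1-o(1))(\log M)/(2\Delta)$.
\end{proposition}

On these instances, the best expert cannot be identified much before round $t^*=(\log M)/(2\Delta^2)$. The proof of Theorem~\ref{thm:sharp} shows that, with probability tending to one, Anytime Minimax plays only that expert after round $(1+o(1))t^*$. This requires a finer version of Theorem~\ref{thm:ftl}, in which the lead needed over each competitor depends on its rank (Lemma~\ref{lem:rank}).

\subsection{Fixed-horizon minimax algorithms do not adapt to the stochastic case}

Let $S=\Delta\sqrt{T/\log M}$. This quantity is large exactly when the stochastic rate $(\log M)/\Delta$ is much smaller than $\sqrt{T\log M}$.

\begin{proposition}\label{prop:equalizer}
For all $M\geq2$, $T\geq1$ and all losses with gap $\Delta$, Fixed-horizon Minimax has $\pr_T\geq(1-CS^{-1/3})\,V_T^*$.
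\end{proposition}

Other algorithms may guarantee $V_T^*$ without playing optimally from every position, so one could hope that some of them do better. The next theorem covers all of them. Let $\A_T(\eps)$ be the set of algorithms with $R_T\leq(1+\eps)V_T^*$ on every loss sequence, and let
\[
K_T(\eps)=\inf_{\A_T(\eps)}\ \sup_{\Delta\in(0,1]}\ \sup_{\text{i.i.d.\ losses with gap }\Delta}\Delta\,\pr_T .
\]
This is the best constant $K$ in a guarantee $\pr_T\leq K/\Delta$ that holds for all gaps.

\begin{theorem}\label{thm:tradeoff}
Let $M\geq2$.
\begin{enumerate}
\item[(a)] For every $\Delta\in(0,1]$ there are i.i.d.\ losses with gap $\Delta$ on which, for every $T$, every algorithm in $\A_T(0)$ has
\[
\pr_T\geq\frac1{4\Delta}\log\frac S{100}.
\]
\item[(b)] If $T\geq4\log M$ and $T^{-1/2}\leq\eps\leq1$, then
\[
c\log(M/\eps)\leq K_T(\eps)\leq C\log(M/\eps).
\]
\end{enumerate}
\end{theorem}

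A relative excess of $1/M$ thus suffices to recover the rate $(\log M)/\Delta$, while an excess of $T^{-1/2}$ still costs order $\log T$ in the numerator. In the anytime game, no excess is needed.

The upper bound in (b) holds for all $T$ and $\eps\in(0,1]$, and for all losses with a gap. It is attained by running Hedge over the two minimax strategies, with a biased prior and a decreasing learning rate. The lower bounds rest on the fact that a nearly minimax algorithm can hardly fall behind the \emph{average} expert in the early rounds, and so cannot commit quickly to a leader.

\section{Limitations of Anytime Minimax in the stochastic case}
\label{sec:limits}

\citet[Theorem~3]{mg} showed that anytime Hedge does not benefit from low noise. This too carries over to the exact solution, and on the same instance.

\begin{proposition}\label{prop:noiseless}
Let $\ell_{1,t}=0$ and $\ell_{j,t}=\Delta$ for all $j\geq2$ and $t\geq1$. As $M\to\infty$ and $\Delta\to0$, Anytime Minimax has $R_T=(1+o(1))(\log M)/(2\Delta)$, uniformly over $T\geq(\log M)/(2\Delta^2)$.
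\end{proposition}

These losses satisfy the $(1,1)$-Bernstein condition $\E[(\ell_{j,t}-\ell_{1,t})^2]\leq\E[\ell_{j,t}-\ell_{1,t}]$, under which second-order algorithms have regret $O(\log M)$ \citep{koolen16}. For Anytime Minimax, they are asymptotically as costly as the hardest losses with the same gap.

\section{Conclusion}
\label{sec:conclusion}

The behavior of Hedge on stochastic losses reflects that of the exact solutions of the expert game. Perfect anytime play adapts to a gap, with the optimal leading constant, whereas an exact fixed-horizon guarantee rules out bounded stochastic regret.

Our results are structural, and we do not give an efficient way to compute Anytime Minimax. We also leave open whether some other algorithm with the exact guarantee $\gamma_M\sqrt t$ attains the optimal rates under Bernstein conditions.

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:ftl} and Corollary~\ref{cor:gap}}

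Let $X\in\R^M$ have independent coordinates distributed as $N/2-\mathrm{Bin}(N,1/2)$. Let $b_N\in\R^M$ be the expectation of its decreasing rearrangement, and let $a_N=b_{N,1}=\E\max_iX_i$. Since $X$ and $-X$ have the same law, all coordinates of $b_N$ lie in $[-a_N,a_N]$. Define $q_N\in\R^M$ by
\[
q_{N,k}=\sqrt{(N/2)\log(M/k)},\qquad1\leq k\leq M .
\]

\begin{lemma}\label{lem:coins}
For every $N\geq1$ and every achievable $f$:
\begin{enumerate}
\item[(i)] $U_N(b_N)\leq0$ and $a_N\leq V_N^*\leq f(N)$;
\item[(ii)] $U_N(q_N)\leq C_0(\sqrt N+\log M)$ and $a_N\geq q_{N,1}-C_0(\sqrt N+\log M)$;
\item[(iii)] $a_N\geq\sqrt N/4$, and $c_0\min(N,\sqrt{N\log M})\leq a_N\leq q_{N,1}$, where $c_0\leq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let all losses be independent fair coins. Any algorithm then has $\bm R_N=X+Y\one$ with $\E Y=0$, so $\E R_N=a_N$. This gives $a_N\leq V_N^*$, and $V_N^*\leq f(N)$ holds by achievability. The $f$-minimax strategy has $U_N(\bm R_N)\leq0$, so $\E U_N(X)\leq0$. Sorting $X$ does not change $U_N(X)$, and Jensen's inequality gives $U_N(b_N)\leq0$.

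(ii) By Tusn\'ady's lemma \citep[Lemma~4]{bm}, $X_i$ can be coupled with a standard Gaussian $Z_i$ so that $|X_i-\sqrt NZ_i/2|\leq1+Z_i^2/8$. Take these pairs independent, and let $Z_{(k)}$ be the $k$-th largest of the $Z_i$. Sorting is a contraction in the sup norm, and $\E\max_iZ_i^2\leq C\log M$. Hence
\[
b_{N,k}\geq\tfrac12\sqrt N\,\E Z_{(k)}-C\log M .
\]
For $k\leq M/2$, define $u\geq0$ by $\P(Z_1\geq u)=k/M$. Since $k/M\geq e^{-(u+1)^2/2}/\sqrt{2\pi}$, we have $u\geq\sqrt{2\log(M/k)}-3$. The integer mean of a binomial law is also a median \citep{kaas}, so $\P(Z_{(k)}\geq u)\geq1/2$. The Gaussian Poincar\'e inequality gives $\mathrm{Var}(Z_{(k)})\leq1$. By Cantelli's inequality,
\[
\E Z_{(k)}\geq u-1\geq\sqrt{2\log(M/k)}-4 .
\]
Over the indices $k>M/2$, the average of $\E Z_{(k)}$ is at least $-2\E|Z_1|\geq-2$, while $\sqrt{2\log(M/k)}\leq2$. Let $b'$ be obtained from $b_N$ by replacing these coordinates by their average. Then $b'_k\geq q_{N,k}-2\sqrt N-C\log M$ for all $k$, and $b'_1=a_N$. Symmetry and convexity give $U_N(b')\leq U_N(b_N)\leq0$, and both claims follow.

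(iii) The upper bound follows from (i) and \eqref{eq:hedge}. The variable $2(X_1-X_2)$ is a sum of $2N$ independent signs. Its absolute mean is at least $\sqrt N$, by Khintchine's inequality with constant $1/\sqrt2$ \citep{szarek}. Thus $a_N\geq\frac12\E|X_1-X_2|\geq\sqrt N/4$. Combined with the bound on $b'_1$, this gives $9a_N\geq q_{N,1}-C\log M$. So $a_N\geq\sqrt{N\log M}/18$ for all $N\geq N_0$, where $N_0$ is of order $\log M$. For $N<N_0$, conditioning on the sums of $N_0$ coins and applying Jensen's inequality gives $a_N\geq(N/N_0)a_{N_0}\geq cN$.
\end{proof}

The next lemma turns a position that is safe at a later time into a statement about the current move.

\begin{lemma}\label{lem:bridge}
Let $1\leq t<N$, $n=N-t$ and $h>0$. Let $z\in\R^M$ and $i$ satisfy $U_N(z)\leq0$ and $z_i\geq f(t)+h$. Set
\[
D=h+\frac n{4h}+\sqrt{\frac{n\log M}2}.
\]
If $L_{j,t-1}-L_{i,t-1}\geq1+D+(f(t)-z_j)_+$ for all $j\neq i$, then the $f$-minimax strategy plays $v_t=e_i$.
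\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:flat}
U_t(x)=x_i-f(t)\qquad\text{whenever }x_i-x_j\geq D+(f(t)-z_j)_+\text{ for all }j\neq i .
\end{equation}
By translation, assume that $x_i=f(t)$, so that $x_j+D\leq\min(f(t),z_j)$ for $j\neq i$. Clearly $U_t(x)\geq0$. Note also that $U_N(z)\leq0$ forces $f(N)\geq z_i\geq f(t)+h$. By concavity,
\begin{equation}\label{eq:chord}
f(t+s)\geq f(t)+hs/n\qquad(0\leq s\leq n).
\end{equation}

Starting from $x$, play $n$ rounds, numbered $s=1,\dots,n$, as follows. Let $p_s$ be the prediction of a fresh copy of Hedge with rate $\sqrt{8(\log M)/n}$. By \eqref{eq:hedge}, its regret stays below $\sqrt{(n\log M)/2}$. Play $(1-w_s)e_i+w_sp_s$, where $w_1=0$ and $w_{s+1}$ is the projection of $w_s+\alpha g_s$ onto $[0,1]$, with
\[
g_s=\ell_{i,s}-p_s^\top\ell_s\in[-1,1],\qquad\alpha=2h/n .
\]
This is the gradient method of \citet{zinkevich}. For $u\in[0,1]$, summing the inequalities $(w_{k+1}-u)^2\leq(w_k-u)^2+2\alpha g_k(w_k-u)+\alpha^2$ gives
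\[
\sum_{k\leq s}(u-w_k)g_k\leq\frac{u^2}{2\alpha}+\frac{\alpha s}2 .
\]
With $u=0$, this says that the regret against $i$ after $s$ rounds is at most $hs/n$. With $u=1$, it says that the regret against Hedge is at most $n/(4h)+h$. The regret against any expert is therefore at most $D$.

After $s\leq n$ rounds, coordinate $i$ of the position is thus at most $f(t)+hs/n$, and each other coordinate $j$ is at most $\min(f(t),z_j)$. By \eqref{eq:chord}, none exceeds $f(t+s)$. After $n$ rounds the position is coordinatewise below $z$, so its value at time $N$ is nonpositive. Continuing from there with an algorithm arbitrarily close to optimal shows that $U_t(x)\leq0$. This proves \eqref{eq:flat}.

Under the hypothesis of the lemma, \eqref{eq:flat} applies to $x=\bm R_{t-1}+r(v,\ell)$ for every $v$ and $\ell$, because one round changes a difference of coordinates by at most $1$. Hence
\[
\max_\ell U_t(\bm R_{t-1}+r(v,\ell))=R_{i,t-1}-f(t)+1-v_i ,
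\]
and the only minimizer is $v=e_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ftl}]
Take $C_1=13/c_0^2$ and write $F=f(t)$. A lead at time $t-1$ is less than $t$, so the hypothesis gives $F<c_0t$. Lemma~\ref{lem:coins} then yields $t>\log M$, $F\geq c_0\sqrt{t\log M}$ and $F\geq1/4$. Set
\[
N=\Big\lceil\frac{4F^2}{c_0^2\log M}\Big\rceil,\qquad\text{so that}\qquad4t\leq N\leq\frac{8F^2}{c_0^2\log M}.
\]
By Lemma~\ref{lem:coins}(iii), $2F\leq a_N\leq q_{N,1}\leq2F/c_0$. Apply Lemma~\ref{lem:bridge} with $h=F$ and with $z$ a permutation of $b_N$ such that $z_i=a_N$. The lead it requires is at most
\[
1+\Big(F+\frac{3F}{c_0^2}+\frac{2F}{c_0}\Big)+\Big(F+\frac{2F}{c_0}\Big)\leq C_1F .\qedhere
\]
\end{proof}

For the stochastic statements we use the maximal Hoeffding--Azuma inequality \citep[see][Proposition~5]{mg}. If a martingale $(Y_t)$ starts at $0$ and its increments lie in predictable intervals of length $1$, then
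\begin{equation}\label{eq:maximal}
\P\Big(\sup_{t\geq m}Y_t/t\geq y\Big)\leq e^{-2my^2}\qquad(m\geq1,\ y\geq0).
\end{equation}
This applies to $\pm X_{j,t}$, where $X_{j,t}=\sum_{s\leq t}(\E[\ell_{j,s}\mid\F_{s-1}]-\ell_{j,s})$. If the losses have gap $\Delta$, then for $j\neq i^*$,
\begin{equation}\label{eq:lead}
L_{j,t}-L_{i^*,t}\geq\Delta t-X_{j,t}+X_{i^*,t}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
(a) Let $\tau=\max(\tau_0,\lceil2C_1^2\gamma_M^2/\Delta^2\rceil)$. For $t\geq\tau$ we have $\Delta t\geq C_1\gamma_M\sqrt{t+1}$, so $v_{t+1}=e_{i^*}$ by Theorem~\ref{thm:ftl}. Thus $R_T=R_{i^*,T}=R_{i^*,\tau}$ for $T\geq\tau$. It follows that
\[
\sup_TR_T\leq\gamma_M\sqrt\tau\leq\gamma_M\sqrt{\tau_0}+\sqrt2\,C_1\gamma_M^2/\Delta ,
\]
and we conclude using $\gamma_M^2\leq\log M$.

(b) Apply \eqref{eq:maximal} to each $(X_{j,t}-X_{i^*,t})/2$ with $y=\Delta/4$. By \eqref{eq:lead}, the hypothesis of (a) holds with $\Delta/2$ in place of $\Delta$, except with probability at most $Me^{-\tau_0\Delta^2/8}$. Choose $\tau_0=\lceil8\log(M/p)/\Delta^2\rceil$. Integrating the resulting tail bound shows that $\sup_{T\geq0}R_T$ has $L^2$ norm at most $C(\log M)/\Delta$.
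\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp} and Proposition~\ref{prop:lower}}

\begin{lemma}\label{lem:rank}
For each $\delta\in(0,1)$ there is $K_\delta$ such that the following holds for $M\geq K_\delta$ and $t\geq K_\delta\log M$. If the experts can be listed as $j_1,\dots,j_M$ so that
\[
L_{j_k,t}-L_{j_1,t}\geq(1+\delta)q_{t,1}-q_{t,k}\qquad(2\leq k\leq M),
\]
then Anytime Minimax plays $v_{t+1}=e_{j_1}$.
\end{lemma}

\begin{proof}
Fix $\theta\in(0,1)$ with $\theta+\sqrt{8\theta}<\delta$, and write $q=q_{t,1}$. Limits are taken as $M\to\infty$ and $t/\log M\to\infty$, so that $\sqrt t+\log M=o(q)$. We apply Lemma~\ref{lem:bridge} at round $t+1$, with
\[
N=\lceil(1+2\theta)^2t\rceil,\qquad h=\theta q,\qquad z_{j_k}=q_{N,k}-C_0(\sqrt N+\log M).
\]
Lemma~\ref{lem:coins}(ii) gives $U_N(z)\leq0$. By \eqref{eq:cai}, $f(t+1)\leq(1+o(1))q$, whereas $z_{j_1}\geq(1+2\theta-o(1))q$. So eventually $z_{j_1}\geq f(t+1)+h$.

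Also, $n=N-t-1$ eventually lies in $[1,8\theta t]$. Hence $n/(4h)\leq4q/\log M$ and $D\leq(\theta+\sqrt{8\theta}+o(1))q$. Finally, $(f(t+1)-z_{j_k})_+\leq q-q_{t,k}+o(q)$ uniformly in $k$. The lead required by Lemma~\ref{lem:bridge} is therefore eventually at most $(1+\delta)q-q_{t,k}$ for all $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Fix $\delta\in(0,1)$ and let $m=\lceil(1+2\delta)^2(\log M)/(2\Delta^2)\rceil$. For small $\Delta$ we have $m\geq K_\delta\log M$. Define
\[
G_j=\sqrt{2m}\,\sup_{t\geq m}\frac{(X_{j,t})_+}t\quad(j\neq i^*),\qquad G_*=\sqrt{2m}\,\sup_{t\geq m}\frac{(-X_{i^*,t})_+}t .
\]
By \eqref{eq:maximal}, the square of each of these variables is stochastically dominated by a standard exponential variable. With $\alpha=1/\log M<1$, this gives $\E e^{(1-\alpha)G_j^2}\leq1/\alpha$. By Markov's inequality, there is an event $\Omega$ of probability at least $1-2\alpha$ on which
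\[
\sum_{j\neq i^*}e^{(1-\alpha)G_j^2}\leq M/\alpha^2\qquad\text{and}\qquad G_*^2\leq\log(1/\alpha).
\]
Let $j_1=i^*$, and list the other experts as $j_2,\dots,j_M$ in decreasing order of $G_j$. For $k\geq2$, the sum above is at least $(k/2)e^{(1-\alpha)G_{j_k}^2}$. On $\Omega$, therefore,
\[
G_{j_k}^2\leq\frac{\log(M/k)+\log(2/\alpha^2)}{1-\alpha}\leq\log(M/k)+O(\log\log M).
\]
For large $M$, it follows that $G_{j_k}+G_*\leq\sqrt{\log(M/k)}+\delta\sqrt{\log M}$ for all $k\geq2$. Then \eqref{eq:lead} gives, for every $t\geq m$,
\[
L_{j_k,t}-L_{i^*,t}\geq\frac t{\sqrt{2m}}\big(\Delta\sqrt{2m}-G_{j_k}-G_*\big)\geq\sqrt{\frac t2}\Big((1+\delta)\sqrt{\log M}-\sqrt{\log(M/k)}\Big).
\]
By Lemma~\ref{lem:rank}, the strategy plays $e_{i^*}$ in all rounds after $m$, and $i^*$ remains the leader. So on $\Omega$, using \eqref{eq:cai},
\[
\sup_TR_T\leq\gamma_M\sqrt m\leq(1+2\delta+o(1))\frac{\log M}{2\Delta}.
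\]
By Cauchy--Schwarz and the $L^2$ bound in the proof of Corollary~\ref{cor:gap}, the complement of $\Omega$ contributes at most $C\sqrt\alpha\,(\log M)/\Delta$ to the expectation. Since $\alpha\to0$ and $\delta$ is arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Under $\P_0$, let all losses be independent fair coins. Under $\P_i$, change the mean of expert $i$ to $1/2-\Delta$. The Kullback--Leibler divergence $\kappa$ of one round of $\P_i$ from $\P_0$ satisfies $2\Delta^2\leq\kappa=(2+o(1))\Delta^2$. Fix $\delta\in(0,1/2)$ and let $n=\lfloor(1-2\delta)(\log M)/\kappa\rfloor\leq T$.

For $t\leq n$, let $\Lambda_i$ be the likelihood ratio of $\P_i$ to $\P_0$ on the first $t-1$ rounds. Under $\P_i$, $\log\Lambda_i$ has mean at most $(1-2\delta)\log M$ and variance $O(n\Delta^2)=O(\log M)$. By Chebyshev's inequality,
\[
\E_i[v_{i,t}]\leq\P_i(\Lambda_i>M^{1-\delta})+M^{1-\delta}\E_0[v_{i,t}]\leq\frac C{\delta^2\log M}+M^{1-\delta}\E_0[v_{i,t}].
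\]
Since $\sum_iv_{i,t}=1$, the average of the right-hand side over $i$ is $o(1)$, uniformly in $t\leq n$. Under $\P_i$ we have $\pr_T\geq\Delta\sum_{t\leq n}(1-\E_i[v_{i,t}])$, and for some $i$ this is at least $(1-o(1))\Delta n$. Letting $\delta\to0$ concludes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:equalizer}}

We first bound the value of a single round.

\begin{lemma}\label{lem:round}
For $m\geq1$ and $x\in\R^M$, we have $V_{m-1}(x)\geq V_m(x)-V_m^*/m$. Consequently, $V_{T-n}^*\geq(1-n/T)V_T^*$ for $0\leq n\leq T$.
\end{lemma}

\begin{proof}
Call a finitely valued loss process \emph{balanced} if $\E[\ell_t\mid\mathcal G_{t-1}]=\mu_t\one$ for some scalars $\mu_t$ and some filtration $(\mathcal G_t)$ to which it is adapted. Put $\xi_t=\mu_t\one-\ell_t$ and $\Xi=\sum_{t\leq m}\xi_t$. We use the dual form of the value \citep{aabr,gps}:
\begin{equation}\label{eq:dual}
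V_m(x)=\max_{\text{balanced processes}}\E\max_i\,(x+\Xi)_i .
\end{equation}
Here is a short proof. The inequality $\geq$ holds because every algorithm has expected loss $\E\sum_t\mu_t$ on a balanced process. For the converse, convexity lets us restrict $\ell$ to $\{0,1\}^M$ in the recursion for $V_m$. The minimax theorem then gives a random $\ell$ with $V_m(x)=\mu+\E V_{m-1}(x-\ell)$, where $\mu=\min_i\E\ell_i$. Scaling each coordinate of $\ell$ down to have mean $\mu$ does not decrease this expression. Induction on $m$ gives \eqref{eq:dual}.

Now take a process attaining \eqref{eq:dual}. Deleting round $k$, while keeping its outcome in the filtration, leaves a balanced process of length $m-1$. So $V_{m-1}(x)\geq\E\max_i(x+\Xi-\xi_k)_i$. Averaging over $k$ and using convexity,
\[
V_{m-1}(x)\geq\E\max_i\Big(x+\Xi-\frac\Xi m\Big)_i\geq V_m(x)-\frac1m\E\max_i\Xi_i\geq V_m(x)-\frac{V_m^*}m .
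\]
The second claim follows by taking $x=0$ and iterating.
\end{proof}

We turn to the proposition. Let $\theta=S^{-1/3}$. Since $\pr_T\geq0$, we may assume that $\theta$ is below a small universal constant. Then $T\geq S^2\log M$, and $n=\lfloor\theta T\rfloor$ lies in $[\theta T/2,T/2]$.

For $t\leq n$, write $m=T-t+1$, $x=\bm R_{t-1}$ and $r=r(v_t,\ell_t)$. Since $-r=r(v_t,\one-\ell_t)$, the choice of $v_t$ ensures that $V_{m-1}(x-r)\leq V_m(x)$. Also $V_m^*\leq V_T^*$, as losses can be padded with zeros. Convexity and Lemma~\ref{lem:round} give
\[
V_{m-1}(x+r)\geq2V_{m-1}(x)-V_m(x)\geq V_m(x)-4V_T^*/T .
\]
Summing over $t\leq n$ and applying \eqref{eq:hedge}, we obtain for every loss sequence and every $\eta>0$,
\[
(1-4\theta)V_T^*\leq V_{T-n}(\bm R_n)\leq R_{i^*,n}+\frac1\eta\sum_{j\neq i^*}e^{-\eta(L_{j,n}-L_{i^*,n})}+\frac{\eta T}8 .
\]
Take $\eta=\theta\sqrt{(\log M)/T}\leq\Delta$. By Hoeffding's lemma, each exponential has expectation at most
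\[
e^{-n\eta\Delta+n\eta^2/2}\leq e^{-n\eta\Delta/2}\leq M^{-1/(4\theta)} .
\]
For small $\theta$ we have $M^{1-1/(4\theta)}\leq\theta^2\log M$ for all $M\geq2$. Hence
\[
\pr_T\geq\pr_n\geq(1-4\theta)V_T^*-2\theta\sqrt{T\log M}.
\]
The claim follows, since $V_T^*\geq c_0\sqrt{T\log M}$ by Lemma~\ref{lem:coins}.\qed

\subsection{Proof of Theorem~\ref{thm:tradeoff}}

\paragraph{Lower bounds.}
Under $\mathbb Q_\theta$, let $y_1,y_2,\dots$ be i.i.d.\ signs with mean $\theta$. Set $\ell_{1,t}=(1-y_t)/2$ and $\ell_{j,t}=(1+y_t)/2$ for $j\geq2$. These losses have gap $\Delta$ under $\mathbb Q_\Delta$. We write $\E_\theta$ for the expectation under $\mathbb Q_\theta$.

\begin{lemma}\label{lem:average}
Let $\eps\geq0$, $1\leq n\leq T$ and $\Delta\in(0,1]$. Suppose that $\rho=(\eps+n/T)V_T^*$ satisfies $48\rho\leq\Delta ne^{-n\Delta^2}$. Then every algorithm in $\A_T(\eps)$ has $\pr_T\geq\Delta n/4$ under $\mathbb Q_\Delta$.
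\end{lemma}

\begin{proof}
On every loss sequence, such an algorithm must satisfy $V_{T-n}(\bm R_n)\leq(1+\eps)V_T^*$. Symmetry and convexity give $V_{T-n}(\bm R_n)\geq V_{T-n}^*+\frac1M\sum_iR_{i,n}$. By Lemma~\ref{lem:round}, $\frac1M\sum_iR_{i,n}\leq\rho$. For the losses above, this reads
\[
W:=\rho+\sum_{t\leq n}(v_{1,t}-1/M)\,y_t\geq0 .
\]
We have $\E_0W=\rho$, and $\E_\theta W\leq\rho+\theta n$ for $\theta\in[0,1]$. The likelihood ratio $\Lambda_\Delta=\prod_{t\leq n}(1+\Delta y_t)$ satisfies $\Lambda_\Delta^2=(1+\Delta^2)^n\Lambda_\theta$ with $\theta=2\Delta/(1+\Delta^2)$. Since $W\geq0$, Cauchy--Schwarz yields
\[
(\E_\Delta W)^2\leq\E_0[W]\,\E_0[W\Lambda_\Delta^2]\leq\rho\,e^{n\Delta^2}(\rho+2\Delta n)\leq(\Delta n/4)^2 .
\]
On the other hand, $\E_\Delta W=\rho+\Delta n(1-1/M)-\pr_n\geq\Delta n/2-\pr_n$. Hence $\pr_T\geq\pr_n\geq\Delta n/4$.
\end{proof}

For (a), take $\eps=0$ and $n=\lfloor\Delta^{-2}\log(\Delta T/(48V_T^*))\rfloor$. Since $V_T^*\geq\sqrt T/4$, we have $n\leq T$. The bound $\pr_T\geq\Delta n/4$ follows from Lemma~\ref{lem:average} if $n\geq1$, and is trivial otherwise. Using $V_T^*\leq\sqrt{(T\log M)/2}$, we get
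\[
\pr_T\geq\frac1{4\Delta}\log\frac{\Delta T}{48eV_T^*}\geq\frac1{4\Delta}\log\frac S{100}.
\]

For the lower bound in (b), write $K=K_T(\eps)$. Some expert has weight at most $1/2$ in the first round. Giving it constant loss $0$ and the others constant loss $1$ shows that $K\geq1/2$. Next, Proposition~2 of \citet{mg} states that, for $M\geq4$, $\Delta<1/4$ and $T\geq(\log M)/(16\Delta^2)$, every algorithm has $\pr_T\geq(\log M)/(256\Delta)$ on some i.i.d.\ losses with gap $\Delta$. Taking $\Delta=1/8$, and using $K\geq1/2$ when $M<4$, gives $K\geq(\log M)/256$.

Let $\kappa=-\log(102\sqrt{\eps\log M})$. We claim that $K\geq\kappa/4$. This is clear if $\kappa<1$. Otherwise take $n=\lceil\eps T\rceil\leq\min(T,2\eps T)$ and $\Delta=\sqrt{\kappa/n}$. Here $\Delta\leq1$, because $\kappa\leq\frac14\log T\leq\sqrt T\leq n$. Moreover,
\[
48\rho\leq144\,\eps\sqrt{(T\log M)/2}\leq102\,\eps\sqrt{T\log M}=\sqrt{\eps T}\,e^{-\kappa}\leq\Delta ne^{-n\Delta^2}.
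\]
Lemma~\ref{lem:average} gives $K\geq\Delta^2n/4=\kappa/4$. Combining the three lower bounds on $K$,
\[
\log(M/\eps)=\log M+2\kappa+\log\log M+2\log102\leq CK .
\]

\paragraph{Upper bound.}
Let $v_t^A$ and $v_t^B$ be the predictions of Fixed-horizon Minimax and Anytime Minimax, each run on its own. Let $\lambda=4+2\log(1/\eps)$, and define
\[
d_t=\tfrac12\|v_t^A-v_t^B\|_1,\qquad g_t=(v_t^A-v_t^B)^\top\ell_t,\qquad G_t=\sum_{s\leq t}g_s,\qquad\beta_t=\Big(1+\frac4\lambda\sum_{s\leq t}d_s\Big)^{1/2}.
\]
Then $|g_t|\leq d_t\leq1$, and $\beta_t$ is known before $\ell_t$ is revealed. We play $(1-w_t)v_t^A+w_tv_t^B$, where $w_t=(1+e^{\lambda-G_{t-1}/\beta_t})^{-1}$. The increments $\delta_t=\beta_t-\beta_{t-1}$ satisfy
\begin{equation}\label{eq:increments}
\frac{2d_t}{\lambda\beta_t}\leq\delta_t\leq\frac{4d_t}{\lambda\beta_t}.
\end{equation}
Let $H$ be the binary entropy, so that $\max_{w\in[0,1]}\{H(w)+aw\}=\log(1+e^a)$ for real $a$. Set
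\[
\Phi(\beta,G)=\beta\log(1+e^{G/\beta-\lambda})=\max_{w\in[0,1]}\{wG+\beta(H(w)-\lambda w)\}.
\]
The maximizer at $(\beta_t,G_{t-1})$ is $w_t$. Using this, and then $e^x\leq1+x+x^2$ for $|x|\leq1$ after centering, we obtain
\begin{align*}
\Phi(\beta_t,G_{t-1})-\Phi(\beta_{t-1},G_{t-1})&\leq\delta_t(H(w_t)-\lambda w_t),\\
\Phi(\beta_t,G_t)-\Phi(\beta_t,G_{t-1})&=\beta_t\log(1-w_t+w_te^{g_t/\beta_t})\leq w_tg_t+w_t(1-w_t)g_t^2/\beta_t .
\end{align*}
By \eqref{eq:increments}, $g_t^2/\beta_t\leq\lambda\delta_t/2$. Summing over $t\leq T$ gives
\begin{equation}\label{eq:master}
\Phi(\beta_T,G_T)-\sum_tw_tg_t\leq e^{-\lambda}+\sum_t\delta_t\Big(H(w_t)-\lambda w_t+\frac\lambda2w_t(1-w_t)\Big).
\end{equation}

\emph{Worst case.} The bracket in \eqref{eq:master} is at most $H(w_t)-\lambda w_t/2\leq e^{-\lambda/2}$, and $\Phi\geq0$. Our total loss therefore exceeds that of Fixed-horizon Minimax by
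\[
-\sum_tw_tg_t\leq\beta_Te^{-\lambda/2}\leq\sqrt{2T}\,e^{-2}\eps\leq\eps\sqrt T/4\leq\eps V_T^* .
\]
So the algorithm belongs to $\A_T(\eps)$.

\emph{Losses with gap $\Delta$.} Put $u_t=1-w_t$ and $\nu=\lambda\Delta/8$. We insert $\Phi(\beta_T,G_T)\geq G_T-\lambda\beta_T$ into \eqref{eq:master}. We then use the formula for $\log(1+e^a)$, together with the bound $\nu\beta_t\delta_t\leq\Delta d_t/2$ from \eqref{eq:increments}:
\begin{align*}
\sum_tu_tg_t&\leq\lambda+1+\sum_t\delta_t\Big(H(u_t)+\frac{3\lambda}2u_t\Big)\\
&\leq\lambda+1+\sum_t\delta_t\log(1+e^{3\lambda/2-\nu\beta_t})+\frac\Delta2\sum_tu_td_t .
\end{align*}
The logarithm is decreasing in $\beta_t$, and $\log(1+e^a)\leq a_++e^{-|a|}$. So the first sum on the last line is at most
\[
\int_0^\infty\log(1+e^{3\lambda/2-\nu\beta})\,\mathrm d\beta\leq\frac{9\lambda^2/8+2}\nu\leq\frac{9\lambda+4}\Delta .
\]
Hence $\sum_tu_tg_t\leq12\lambda/\Delta+\frac\Delta2\sum_tu_td_t$.

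We finish with a self-bounding step in the manner of \citet{gaillard}. Let $m_t^A=\E[(v_t^A)^\top\ell_t-\ell_{i^*,t}\mid\F_{t-1}]$, so that $m_t^A\geq\Delta(1-v_{i^*,t}^A)$, and define $m_t^B$ likewise. Then $\Delta d_t\leq m_t^A+m_t^B$ and $\E[g_t\mid\F_{t-1}]=m_t^A-m_t^B$. Taking expectations and rearranging,
\[
\E\sum_tu_tm_t^A\leq\frac{24\lambda}\Delta+3\,\E\sum_tu_tm_t^B .
\]
The pseudo-regret of Anytime Minimax is $\E\sum_tm_t^B$. By Corollary~\ref{cor:gap}, we conclude that
\[
\pr_T=\E\sum_t(u_tm_t^A+w_tm_t^B)\leq\frac{24\lambda}\Delta+3\,\E\sum_tm_t^B\leq C\,\frac{\log(M/\eps)}\Delta .
\]
This completes the proof of Theorem~\ref{thm:tradeoff}.\qed

\subsection{Proof of Proposition~\ref{prop:noiseless}}

The upper bound is given by Theorem~\ref{thm:sharp}. For the lower bound, let $t^*=(\log M)/(2\Delta^2)$ and fix $\delta\in(0,1/4)$. All estimates below are uniform over the rounds $\delta t^*\leq t\leq(1-\delta)^2t^*$, for which $t/\log M\to\infty$. Write $q=q_{t,1}$ and $\varphi(y)=U_t(ye_1)$. The function $\varphi$ is convex and nondecreasing.

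Since $qe_1\leq q_t$ coordinatewise, Lemma~\ref{lem:coins}(ii) gives $\varphi(q)\leq o(q)$. For each fixed integer $k\geq1$, Lemma~\ref{lem:coins} and \eqref{eq:cai} give
\[
\varphi(0)\geq V_{kt}^*-f((k+1)t)\geq\big(\sqrt k-\sqrt{k+1}-o(1)\big)q .
\]
As $k$ is arbitrary, $\varphi(q)-\varphi(0)=o(q)$.

Up to a multiple of $\one$, the position before round $t$ is $ye_1$ with $y=\Delta(t-1)\in[0,(1-\delta)q]$. Concavity of $f$ gives $U_{t-1}\leq U_t+f(t)-f(t-1)$, and $f(t)-f(t-1)=o(1)$. Testing the minimax move in \eqref{eq:bellman} against $\ell=e_1$ therefore yields $v_{1,t}+\varphi(y-1)\leq\varphi(y)+o(1)$. By convexity,
\[
v_{1,t}\leq\frac{\varphi(q)-\varphi(y)}{q-y}+o(1)\leq\frac{\varphi(q)-\varphi(0)}{\delta q}+o(1)=o(1).
\]
For $T\geq t^*$, it follows that $R_T=\Delta\sum_{t\leq T}(1-v_{1,t})\geq((1-\delta)^2-\delta-o(1))\,\Delta t^*$. Letting $\delta\to0$ concludes the proof.\qed

\end{document}
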